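# The Step Size Limit of Online Linearized Bregman Iteration on a Convex Cone

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how large a step size the online linearized Bregman iteration (OLBI) tolerates when the filter is known to lie in a closed convex cone. For white Gaussian inputs and long filters, the limit is $2/N$, where $N=\sup_{0<u<1}(1-u^2)\,uP'(u)/P(u)$ and $P$ is the generating polynomial of the intrinsic volumes of the cone. Above the limit the mean square deviation (MSD) grows exponentially, and we find the rate. Below it the MSD is bounded for every cone under an arbitrarily weak leak, and without a leak for products of orthants, Lorentz cones and positive semidefinite cones. The statistical dimension of the cone determines the limit only up to a factor of four. The proof rests on a free energy that decreases along a rescaled mean-field dynamics.**

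## I. Introduction

An adaptive filter predicts a signal $f_k$ from an input $x_k\in\mathbb R^n$ and corrects its weights $w_k$ after each sample. The least-mean-square (LMS) rule with step size $\delta$ is

$$w_{k+1}=w_k+\delta(f_k-w_k^Tx_k)x_k. \tag{1}$$

Throughout, $f_k=w_*^Tx_k+\varepsilon_k$, where $x_k\sim\mathcal N(0,I_n)$ and $\varepsilon_k\sim\mathcal N(0,\sigma^2)$ are all independent and $\sigma>0$. We write $|\cdot|$ for the Euclidean norm and $D_k=E|w_k-w_*|^2$ for the MSD. The MSD of LMS is bounded exactly when $\delta<2/(n+2)$ [1].

Hu and Chklovskii [2] introduced OLBI, an online form of linearized Bregman iteration [3]. It accumulates the corrections in (1) in an auxiliary vector and shrinks that vector to obtain sparse weights. Treating the set of active taps as frozen, they found the LMS limit with $n$ replaced by the number of non-zero taps. They also suggested extending OLBI to structured priors.

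We ask what replaces the tap count under such a prior. Many priors, such as known signs, proximity to a known direction or positive semidefiniteness, say that $w_*$ lies in a convex cone. The number of active degrees of freedom then changes from step to step. Its mean at a Gaussian point is the statistical dimension, which locates the phase transition of convex recovery [4] and is the natural guess.

Here we show that this guess is wrong and find the answer for an arbitrary cone. The updates push the auxiliary vector toward regions where few degrees of freedom are active, and they do so more effectively when the error grows slowly. The limit therefore depends on the whole distribution of the active count.

Section II derives the algorithm, and Section III defines its effective filter length. Section IV discusses earlier work. Section V proves the main theorems, Section VI evaluates the limit for specific cones, and Section VII concludes.

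## II. Derivation of OLBI on a Cone

Let $K\subset\mathbb R^n$ be a non-zero closed convex cone containing $w_*$. Following [2], we minimize the linearized cumulative loss plus $\gamma\|w\|_1+\frac12|w|^2$, with $\gamma\ge0$, but now over $w\in K$. The minimizer depends on the accumulated corrections $m$ through

$$S(m)=\operatorname{argmin}_{w\in K}\left\{\tfrac12|w-m|^2+\gamma\|w\|_1\right\}. \tag{2}$$

This is a form of dual averaging [5]. We also allow a leak $\beta\ge0$, as in [6].

**Algorithm 1** OLBI on a cone

**initialize:** $m_1=0$. **For** $k=1,2,\dots$ **do**

$$w_k=S(m_k),\qquad m_{k+1}=e^{-\beta\delta}\left[m_k+\delta(f_k-w_k^Tx_k)x_k\right]. \tag{3}$$

The algorithm of [2] is the case $K=\mathbb R^n$, $\beta=0$.

Let $\Pi$ be the Euclidean projection onto $K$. It is 1-Lipschitz, positively homogeneous, and equal to the gradient of the convex function $\frac12|\Pi y|^2$. Moreover,

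$$\Pi y\perp y-\Pi y,\qquad \Pi(y+t\Pi y)=(1+t)\Pi y\quad(t\ge-1). \tag{4}$$

Almost everywhere, $\nabla\Pi$ is symmetric with eigenvalues in $[0,1]$. Its trace $\operatorname{div}\Pi$ counts the active degrees of freedom.

The optimality condition for (2) is $S(m)=\Pi(m-\gamma v)$ for some $v\in[-1,1]^n$. Put $y_k=e^{\beta\delta k}m_k$ and $\xi_k=e^{\beta\delta k}(w_k-w_*)$. Then

$$y_{k+1}=y_k+\delta(\tilde\varepsilon_k-\xi_k^Tx_k)x_k,\qquad |\xi_k-\Pi y_k|+\sigma_k\le A_k:=Ae^{\beta\delta k}, \tag{5}$$

where $\tilde\varepsilon_k=e^{\beta\delta k}\varepsilon_k$ has variance $\sigma_k^2$ and $A=\gamma\sqrt n+|w_*|+\sigma$.

## III. Derivation of the Effective Filter Length

The conic Steiner formula [7] states that, for a standard Gaussian vector $g$, the law of $|\Pi g|^2$ is a mixture $\sum_{j=0}^nv_j\chi_j^2$ of chi-square laws. The weights $v_j$ are the intrinsic volumes of $K$. Define

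$$P(u)=\sum_jv_ju^j,\qquad d(u)=\frac{uP'(u)}{P(u)},\qquad N=\sup_{0<u<1}(1-u^2)\,d(u). \tag{6}$$

We call $N$ the *effective filter length*. The statistical dimension is $\Delta=d(1)$. For $\theta>0$ put $u_\theta=\sqrt{\theta/(2+\theta)}$, and let

$$R(\delta)=\sup\{\theta>0:\ \delta\,d(u_\theta)\ge2+\theta\},\qquad\sup\emptyset=0. \tag{7}$$

Since $1-u_\theta^2=2/(2+\theta)$, we have $R(\delta)=0$ for $\delta<2/N$ and $R(\delta)>0$ for $\delta>2/N$.

These quantities come from the probability law $\nu_\theta\propto e^{-V_\theta}$, where

$$V_\theta(y)=\frac{|y|^2}2+\frac{|\Pi y|^2}\theta=\frac{|y-\Pi y|^2}2+\frac{|\Pi y|^2}{2u_\theta^2}. \tag{8}$$

It will describe the shape of a state whose energy grows at rate $\theta$. Write $u=u_\theta$. By the Steiner formula, $\nu_\theta$ has density $e^{-|\Pi y|^2/\theta}/P(u)$ with respect to the standard Gaussian law $\mathcal N$. If $U\sim\nu_\theta$, then $|\Pi U|^2/u^2$ is chi-square with $J$ degrees of freedom, where $\Pr(J=j)=v_ju^j/P(u)$. Together with $E[U^T\nabla V_\theta(U)]=n$, this gives

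$$E|\Pi U|^2=u^2d(u),\qquad E|U-\Pi U|^2=n-d(u). \tag{9}$$

The law $\nu_\theta$ is invariant for the Langevin equation

$$dU=-\left(U/2+\Pi U/\theta\right)ds+dB. \tag{10}$$

Denote its semigroup by $Q_s$, relative entropy by $\mathrm{KL}$, and the quadratic Wasserstein distance by $W_2$. Because $\nabla^2V_\theta\succeq I$, the following standard inequalities hold [8]. They pass from smooth potentials to (8) by mollification.

- **(F1)** $\mathrm{KL}(\mu Q_s\|\nu_\theta)\le e^{-s}\,\mathrm{KL}(\mu\|\nu_\theta)$.
- **(F2)** $W_2^2(\mu,\nu_\theta)\le2\,\mathrm{KL}(\mu\|\nu_\theta)$.
- **(F3)** If $\phi$ is 1-Lipschitz, then $\operatorname{Var}_{\nu_\theta}\phi\le1$, $Q_s\phi$ is $e^{-s/2}$-Lipschitz, and $Q_s\phi^2-(Q_s\phi)^2\le1-e^{-s}$.
- **(F4)** $\operatorname{Var}_{\nu_\theta}\phi\le E_{\nu_\theta}[\nabla\phi^T(\nabla^2V_\theta)^{-1}\nabla\phi]$.

**Lemma 1.** On $(0,1)$ we have $0\le ud'(u)\le2d(u)$. Consequently $\Delta/4\le N\le\Delta$.

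**Proof.** We have $ud'=\operatorname{Var}J\ge0$ and $\operatorname{Var}|\Pi U|^2=u^4(2d+\operatorname{Var}J)$. By (4), $\nabla^2V_\theta(y)\,\Pi y=u^{-2}\Pi y$. Hence (F4) and (9) give $\operatorname{Var}|\Pi U|^2\le4u^4d$, which proves the first claim. Integrating it yields $u^2\Delta\le d(u)\le\Delta$. Now use (6), with $u^2=1/2$ for the lower bound. ∎

At $u=1$, this variance bound is due to McCoy and Tropp [7].

## IV. Relation to Other Results

Convergence guarantees are known for sparse and relaxed Bregman–Kaczmarz methods [9]–[11] and for constant-step dual averaging on least squares [12]. Their step size conditions are sufficient ones, set by strong convexity and the size of the inputs, and do not widen when a constraint is added. The limit $\delta\to0$ at fixed dimension [13] does not see the instability. High-dimensional limits have been derived for online algorithms with coordinatewise nonlinearities [14], [15]. They hold on finite time intervals and use a one-coordinate description, which a general cone lacks. We know of no earlier determination of the step size limit for a general cone.

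We borrow the mean-field viewpoint from that literature. The use of entropy in self-similar variables comes from the theory of nonlinear diffusion [16]. What makes it work here is that the noise level of OLBI is set by $|\Pi y|^2$, which is also the potential of its drift.

## V. Convergence Analysis

Fix $c\ge1$ and $\eta\in(0,1)$, and assume

$$\delta n\le c,\qquad 0\le\beta\le c. \tag{11}$$

Constants $C$, and those in $O(\cdot)$, depend only on $c$ and $\eta$. Constants $C_T$ may also depend on a time horizon $T$. We take $\delta$ small in terms of these parameters only. For a random vector $X$, write $\|X\|^2=\delta E|X|^2$.

### *A. Mean-field approximation*

Take a random vector $Z(0)$ and a scale $\tau_0>0$ with $\|\Pi Z(0)\|^2\le2c\tau_0$. We define the *flow* from $(Z(0),\tau_0)$ recursively. Set

$$a(t)=\|\Pi Z(t)\|^2,\qquad a_k=a(k\delta),\qquad \theta_k=a_k/\tau_k,$$

and on $k\delta\le t\le(k+1)\delta$ let

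$$\tau(t)=\tau_ke^{\theta_k(t-k\delta)},\qquad r(t)^2=\tau'(t),\qquad dZ=-\Pi Z\,dt+r\,dB, \tag{12}$$

with $\tau_{k+1}=\tau((k+1)\delta)$. If $a_0=0$ the flow is constant, and the bounds we need from it are trivial. Otherwise every $\theta_k$ is positive. On the $k$th interval, $U=Z/\sqrt\tau$ then solves (10) with $\theta=\theta_k$, in the time $s=\log\tau$.

Itô's formula gives

$$a'=-2a+\delta r^2E\operatorname{div}\Pi(Z),\qquad \|Z(t)\|^2\le\|Z(0)\|^2+c(\tau(t)-\tau_0). \tag{13}$$

In particular $-2a\le a'\le cr^2$, so

$$\theta_k\le2c,\qquad a/r^2=1+O(\delta),\qquad\theta_{k+1}/\theta_k=1+O(\delta). \tag{14}$$

**Lemma 2.** Let $Z(0)/\sqrt{\tau_0}$ be deterministic or have one of the laws $\nu_\theta$. Start (5) at time $i$ from $y_i=Z(0)$, and assume $\tau_0\ge A_i^2$. There is a coupling such that, for $k\le T/\delta$,

$$\|y_{i+k}-Z(k\delta)\|^2+E\left(\sqrt\delta\,|\Pi y_{i+k}|-\sqrt{a_k}\right)^2\le C_T\sqrt\delta\,\tau_0. \tag{15}$$

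Also, $\operatorname{Var}\phi(Z(t))\le\tau(t)$ for every 1-Lipschitz $\phi$.

**Proof.** The last claim follows from (F3) and the law of total variance, by induction over the intervals. Rescale so that $\tau_0=1$, and relabel time so that $i=0$. By (12)–(14) and the variance bound, for $0\le t'\le t$,

$$r(t)^2\le Ce^{Ct},\qquad\|Z(t)-Z(t')\|^2\le Ce^{Ct}(t-t'),\qquad E\left(\sqrt\delta\,|\Pi Z(t)|-r(t)\right)^2\le Ce^{Ct}\delta. \tag{16}$$

Put $\rho_k^2=\sigma_k^2+|\xi_k|^2$. The prediction error in (5) is $\rho_kg_k$, with $g_k$ standard normal and independent of the past. Given $g_k$ and the past, the input is Gaussian with mean $-g_k\xi_k/\rho_k$ and covariance $\Gamma_k^2$, where $\Gamma_k=(I-\xi_k\xi_k^T/\rho_k^2)^{1/2}$. We can therefore realize (5) as

$$y_{k+1}=y_k-h_k\xi_k+\sqrt\delta\,\rho_k\Gamma_k\left(B(t_{k+1})-B(t_k)\right),\qquad h_k=\delta g_k^2,\quad t_k=\sum_{j<k}h_j. \tag{17}$$

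Here $B$ is the Brownian motion in (12), and $(g_k)$ is independent of $(B,Z(0))$. Let $Y(t)$ interpolate (17) with coefficients frozen on $[t_k,t_{k+1}]$.

Condition on $(g_k)$. Let $M=\lceil T/\delta\rceil$ and $e(t)=\sup_{t'\le t}\|Y(t')-Z(t')\|^2$. The Frobenius norm of $\Gamma_k-I$ is at most 1, and $A_k\le C_T$ for $k\le M$. So (5), (11) and (16) give, for $t\in[t_k,t_{k+1}]$ and $k<M$,

$$\|\xi_k-\Pi Z(t)\|^2+\delta E\left|\sqrt\delta\,\rho_k\Gamma_k-r(t)I\right|_F^2\le Ce(t)+C_Te^{Ct_M}(h_k+\delta).$$

The two terms on the left measure the drift and diffusion coefficients of $Y-Z$. Itô's formula and Gronwall's inequality yield

$$e(t_M)\le C_Te^{Ct_M}\sum_{k<M}h_k(h_k+\delta).$$

Now average over $(g_k)$. Since $Ee^{Ct_M}=(1-2C\delta)^{-M/2}\le C_T$, the Cauchy–Schwarz inequality bounds the mean of the right side by $C_T\delta$. Since $E(t_k-k\delta)^2\le2T\delta$, it also gives $\|Z(t_k)-Z(k\delta)\|^2\le C_T\sqrt\delta$ by (16). This bounds the first term of (15). The second term is then bounded by the last inequality in (16). ∎

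### *B. Free energy*

Define

$$G(\theta)=\log\theta-1-\delta\log P(u_\theta),\qquad\text{so that}\qquad G'(\theta)=\frac1\theta\left(1-\frac{\delta\,d(u_\theta)}{2+\theta}\right). \tag{18}$$

We have $G(\theta)\ge\log\theta-1$. By Lemma 1 and (11), $|G'|+|G''|\le C$ on $[\eta/2,\infty)$. Let $\mu_k$ be the law of $Z(k\delta)/\sqrt{\tau_k}$, and put

$$H_k=\delta\,\mathrm{KL}(\mu_k\|\nu_{\theta_k}),\qquad F_k=H_k+G(\theta_k).$$

**Lemma 3.** Suppose $\|Z(0)\|^2\le2c\tau_0$. Then $F_k$ is non-increasing. If $\theta_k\ge\eta/2$, then $H_k\ge G'(\theta_k)^2/C$. If $k_0$ is the first index with $\theta_{k_0}\ge\eta/2$, then

$$\delta\sum_{k\ge k_0+1/\delta,\ \ \theta_k\ge\eta/2}H_k\le C. \tag{19}$$

**Proof.** For any law $\mu$ with finite second moment and any $\theta>0$,

$$\delta\,\mathrm{KL}(\mu\|\nu_\theta)+G(\theta)=\delta\,\mathrm{KL}(\mu\|\mathcal N)+\frac{\delta E_\mu|\Pi U|^2}\theta+\log\theta-1. \tag{20}$$

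The right side is minimized at $\theta=\delta E_\mu|\Pi U|^2$, which is exactly the value chosen by the flow. Hence (F1) gives

$$F_{k+1}\le\delta\,\mathrm{KL}(\mu_{k+1}\|\nu_{\theta_k})+G(\theta_k)\le e^{-\delta\theta_k}H_k+G(\theta_k)\le F_k. \tag{21}$$

Since $\Pi$ is 1-Lipschitz, (F2), (9) and (18) give

$$H_k\ge\frac{\theta_k}2\left(1-\sqrt{1-\theta_kG'(\theta_k)}\right)^2.$$

This implies the second claim.

For (19) we need a smoothing estimate. Let $U$ solve (10), with a deterministic and possibly varying $\theta\ge1/C$, for a time $s_0\in[1/C,C]$. Assume $\|U\|^2\le C$ throughout. Given $U(0)$, Girsanov's formula bounds the entropy of $U(s_0)$ relative to $\mathcal N(U(0),s_0I)$ by half the expected integral of the squared drift. The mean of that bound is at most $C/\delta$. Changing the reference law to $\mathcal N$ and using convexity of relative entropy, we obtain

$$\delta\,\mathrm{KL}(\operatorname{law}U(s_0)\|\mathcal N)\le C+\tfrac12\delta n|\log s_0|+\tfrac12\|U(s_0)\|^2\le C. \tag{22}$$

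By (13) and (14), this applies to the $\lceil1/\delta\rceil$ steps after $k_0$. At their end $F_k\le C$, by (20). At each later index with $\theta_k\ge\eta/2$, the bound in (21) lies at least $\delta H_k/C$ below $F_k$, and it is at least $G(\theta_k)\ge-C$. Summing the decrements proves (19). ∎

### *C. Growth rate of the MSD*

**Theorem 1.** There is $\delta_0=\delta_0(c,\eta)>0$ such that the following holds for all $n,K,w_*,\gamma,\sigma$, whenever $\delta\le\delta_0$ and (11) holds. With

$$\Lambda_\pm=R\big((1\pm\eta)\delta\big)-2\beta\pm\eta,$$

we have

$$\Lambda_-\le\liminf_{k\to\infty}\frac{\log(1+D_k)}{\delta k}\le\limsup_{k\to\infty}\frac{\log(1+D_k)}{\delta k}\le\max(\Lambda_+,0). \tag{23}$$

If $\Lambda_+<0$, then $\sup_kD_k<\infty$.

**Proof of the upper bounds.** Put $\bar\theta=R((1+\eta)\delta)+\eta/2$. By (7) and (18), $G'\ge\eta/(4c)$ on $[\bar\theta,2c]$.

Condition on $y_i$, and consider the flow from $y_i$ with scale $\tau_0=\delta|y_i|^2+A_i^2$. By Lemma 3, at most $C/\delta$ indices have $\theta_k\ge\bar\theta$. Therefore $\tau_k\le C\tau_0e^{\bar\theta\delta k}$ for all $k$. With $M=\lceil T/\delta\rceil$, (13) and Lemma 2 give

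$$\delta E\left[|y_{i+k}|^2\mid y_i\right]\le\left(Ce^{\bar\theta\delta k}+C_T\sqrt\delta\right)\tau_0,\qquad k\le M.$$

Choose $T$ large and then $\delta_0$ small, so that at $k=M$ the bracket is at most $e^{(\bar\theta+\eta/2)\delta M}$. In the original variables,

$$\|m_{i+M}\|^2\le e^{\Lambda_+\delta M}\left(\|m_i\|^2+A^2\right).$$

The intermediate steps obey the same bound with the factor $C_T$. Since $|w_k-w_*|\le|m_k|+A$, iteration proves both upper bounds.

**Proof of the lower bound.** Put $\underline\theta=R((1-\eta)\delta)$. We may assume $\Lambda_->0$, so that $2\beta+\eta<\underline\theta\le c$. We construct a set of growing states to which the algorithm keeps returning.

*Step 1: a barrier.* Since $d$ is non-decreasing, on $[\underline\theta,\underline\theta+\eta]$ we have

$$\frac{\delta\,d(u_\theta)}{2+\theta}\ge\frac1{(1-\eta)(1+\eta/2)}\ge1+\frac\eta2.$$

Thus $G(\underline\theta)-G(\underline\theta+\eta)\ge\eta^2/(4c)$.

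Cover $[\underline\theta,2c]$ by $O(1/\zeta)$ intervals of length $\zeta$. If one of them contains a point with $|G'|<\zeta$, its image under $G$ has length $O(\zeta^2)$. For small $\zeta$, these images cover at most half of $[G(\underline\theta+\eta),G(\underline\theta)]$. So this range contains an interval $[G_0,G_0+4\kappa]$ such that

$$\theta\in[\underline\theta,2c]\ \text{ and }\ G(\theta)\in[G_0,G_0+4\kappa]\quad\Longrightarrow\quad|G'(\theta)|\ge\zeta. \tag{24}$$

Here $\zeta,\kappa>0$ depend only on $c$ and $\eta$.

*Step 2: good states.* Let $M=\lceil T/\delta\rceil$ with $T\ge1/\eta$. Call a pair $(y,\tau_0)$ *good at time $i$* if $\tau_0\ge A_i^2$, $\delta|y|^2\le2c\tau_0$, and its flow satisfies

$$\theta_j>\underline\theta,\qquad G(\theta_j)\le G_0+2\kappa\qquad(0\le j\le M).$$

Consider such a flow. If $T$ is large enough, (19) gives some $j\le M$ with $H_j\le\kappa$. Since $F_j$ is non-increasing, $G(\theta_j)\le G_0+3\kappa$ for all $j$. This keeps $\theta_j$ at distance at least $\kappa/C$ from $\underline\theta$. As $\theta_j$ moves by $O(\delta)$ per step, $\theta_j>\underline\theta$ for all $j$.

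By (24) and Lemma 3, at most $C/\delta$ indices have $G(\theta_j)\ge G_0$. Each index with $G(\theta_j)>G_0+\kappa$ starts a run of at least $\kappa/(C\delta)$ such indices. So only boundedly many of the windows $[lM,(l+1)M]$ contain one. Hence there is an index $k\in[M,CM]$, determined by $(y,\tau_0)$, with

$$G(\theta_{k+j})\le G_0+\kappa\quad(0\le j\le M),\qquad\|Z(k\delta)\|^2\le\tfrac32c\,\tau_k. \tag{25}$$

The second inequality follows from (13) and $\tau_k\ge2\tau_0$.

*Step 3: restart.* Take a flow as in Lemma 2 with all $\theta_j>\underline\theta$, and an index $k\le CM$ satisfying (25). We claim that $(y_{i+k},\tau_k)$ is good at time $i+k$ with probability at least $1/2$.

First, $\tau_k\ge A_{i+k}^2$ because $\underline\theta>2\beta$. Next, (25), (15) and the variance bound in Lemma 2 show that the event $\Omega=\{\delta|y_{i+k}|^2\le2c\tau_k\}$ has probability $1-o(1)$. Here and below, $o(1)$ is uniform as $\delta\to0$.

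On $\Omega$, let primes denote the flow from the point $y_{i+k}$ with scale $\tau_k$. By the Markov property and Lemma 2, both $\sqrt{a_j'}$ and $\sqrt{a_{k+j}}$ approximate $\sqrt\delta\,|\Pi y_{i+k+j}|$. Therefore

$$E\left[|a_j'-a_{k+j}|;\Omega\right]\le C_T\delta^{1/4}\tau_0,\qquad j\le M.$$

Both flows obey $\tau_{j+1}=\tau_j+\delta a_j+O(\delta^2\tau_j)$. It follows that $E[|\theta_j'-\theta_{k+j}|;\Omega]\le C_T\delta^{1/4}$. Both sequences move by $O(\delta)$ per step, so a union bound on a fixed fine grid of times gives $\max_{j\le M}|\theta_j'-\theta_{k+j}|=o(1)$ in probability. By (25), $\theta_{k+j}\ge\underline\theta+\kappa/C$ and $G(\theta_{k+j})\le G_0+\kappa$. These margins prove the claim.

*Step 4: entry.* Let $\theta_*$ minimize $G$ on $[\underline\theta,\infty)$. Then $\theta_*>\underline\theta$, $G(\theta_*)\le G_0$ and $G'(\theta_*)=0$. Take $\tau_0=A_2^2$ and $Z(0)/\sqrt{\tau_0}\sim\nu_{\theta_*}$. By (9) and (18), this flow has $\theta_j=\theta_*$ for all $j$ and satisfies (25) with $k=0$. By Step 3, the points $y$ for which $(y,A_2^2)$ is good at time 2 have positive Lebesgue measure.

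The actual state $y_2$ is a constant multiple of $f_1x_1$. The direction of $x_1$ is uniform, and $f_1$ has a positive density given $x_1$. So $(y_2,A_2^2)$ is good with some probability $p_0>0$.

*Step 5: growth.* Iterate Steps 2 and 3. Restarts are at least $M$ steps apart, so all those up to time $k$ succeed with probability at least $p_02^{-k/M}\ge p_0e^{-\eta\delta k}$. The scale is then at least $A_2^2e^{\underline\theta\delta(k-2)}$ at time $k$. Each restart time is known at the preceding one, so we may apply Lemma 2 conditionally from the last restart up to time $k$. This gives

$$\delta E|\Pi y_k|^2\ge\tfrac12\,\underline\theta\,p_0A_2^2\,e^{-\eta\delta k}e^{\underline\theta\delta(k-2)}.$$

Finally, $D_k\ge\frac12e^{-2\beta\delta k}E|\Pi y_k|^2-A^2$, which proves the lower bound. ∎

### *D. Step size limit*

**Theorem 2.** Assume (11) and $\delta\le\delta_0(c,\eta)$. For every cone $K$:

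1. If $\delta\ge(1+\eta)\,2/N$ and $\beta\le\eta/4$, then $D_k$ grows exponentially.
2. If $\delta\le(1-\eta)\,2/N$ and $\beta\ge\eta/4$, then $\sup_kD_k<\infty$.

**Proof.** Apply Theorem 1 with $\eta/10$ in place of $\eta$. In the first case, some $\theta>0$ has $\delta d(u_\theta)\ge(1+0.9\eta)(2+\theta)$. Since $d$ is non-decreasing, $(1-\eta/10)\,\delta d(u_{\theta+\eta})\ge2+\theta+\eta$. So $R((1-\eta/10)\delta)\ge\eta$ and $\Lambda_->0$. In the second case, $R((1+\eta/10)\delta)=0$ and $\Lambda_+<0$. ∎

The leak can be removed for the standard cones of conic programming. Recall that the Lorentz cone is $\{(z_0,\bar z):|\bar z|\le z_0\}$. We give real symmetric matrices the Frobenius norm.

**Theorem 3.** Let $K$ be a product of a subspace, half-lines, Lorentz cones and real positive semidefinite (PSD) cones. Assume (11), $\beta=0$ and $\delta\le\delta_0(c,\eta)$. If $\delta\le(1-\eta)\,2/N$, then $\sup_kD_k<\infty$.

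**Proof.** Consider the flow from a point $y$ with scale $\tau_0=\delta|\Pi y|^2+A^2$, and use $\tau$ as the time. We first show that $\sup_k\tau_k\le C\tau_0$, however large $|y|$ is.

*Step 1: comparison.* Outside the subspace factor, $\Pi$ replaces eigenvalues by their positive parts. The eigenvalue of a half-line factor is its coordinate. Those of a Lorentz factor of dimension $p\ge3$ are $(z_0\pm|\bar z|)/\sqrt2$, and smaller Lorentz cones are orthants. Itô's formula gives

$$d\lambda_i=-\frac{\lambda_i^+}{\theta_k\tau}\,d\tau+\sum_{j\ne i}\frac{b_{ij}}{\lambda_i-\lambda_j}\,d\tau+dB_i. \tag{26}$$

The sum runs within a factor, with $b_{ij}=1/2$ for PSD factors and $b_{12}=(p-2)/2$ for Lorentz factors. Eigenvalues within a factor do not collide at positive times. This holds for Dyson's Brownian motion [17, Sec. 4.3] and for Bessel processes of dimension at least two, and it carries over by Girsanov's theorem. Up to an additive constant,

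$$\operatorname{div}\Pi=\#\{i:\lambda_i>0\}+2\sum_{i<j}b_{ij}\frac{\lambda_i^+-\lambda_j^+}{\lambda_i-\lambda_j},$$

which is non-decreasing in each eigenvalue.

Suppose that $\theta_k\le\bar\theta$ for all $k\ge l$, where $l\ge1$ and $\eta/2\le\bar\theta\le3c$. Let $Z'/\sqrt\tau$ solve (10) with $\theta=\bar\theta$ from time $\tau_l$ on. Start $Z'$ from $\Pi Z$, with its eigenvalues raised slightly to make them distinct, so that $\|Z'\|^2\le3c\tau_l$.

We use the usual ordering argument for Dyson's equation. Drive both ordered eigenvalue systems with the same Brownian motions, and put $e_i=\lambda_i-\lambda_i'$. In the derivative of $\frac12\sum_i(e_i^+)^2$, the first term of (26) contributes a non-positive amount. The second contributes

$$-\sum_{i<j}b_{ij}\frac{(e_i^+-e_j^+)(e_i-e_j)}{(\lambda_i-\lambda_j)(\lambda_i'-\lambda_j')}\le0.$$

Thus $\lambda_i\le\lambda_i'$ at all times, and $E\operatorname{div}\Pi(Z)\le E\operatorname{div}\Pi(Z')$.

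*Step 2: the active count.* Let $u=u_{\bar\theta}$, and take $h>0$ with $ue^h<1$. By (4), the map $y\mapsto y+(e^h-1)\Pi y$ is a bi-Lipschitz bijection that multiplies $\Pi y$ by $e^h$ and fixes $y-\Pi y$. Its Jacobian is at least $e^{h\operatorname{div}\Pi}$. A change of variables in (8), followed by Lemma 1, gives

$$\log E_{\nu_{\bar\theta}}e^{h\operatorname{div}\Pi}\le\log\frac{P(ue^h)}{P(u)}\le he^{2h}d(u).$$

For large $L$ and $\tau\ge L\tau_l$, (22), (20) and (F1) bound the entropy of $Z'/\sqrt\tau$ relative to $\nu_{\bar\theta}$ by $C/(\delta L)$. The variational inequality for relative entropy now gives

$$\delta E\operatorname{div}\Pi(Z)\le\frac C{hL}+e^{2h}\delta\,d(u)\le\delta\,d(u)+\frac\eta2,$$

if we choose $h$ small and then $L$ large, in terms of $c$ and $\eta$.

*Step 3: descent.* The hypothesis gives $\delta d(u)\le2+\bar\theta-2\eta$. By (13) and (14), $da/d\tau\le\bar\theta-\eta$ for $\tau\ge L\tau_l$. Also $a\le2cL\tau_l$ at $\tau=L\tau_l$. Taking $L\ge2(2c+1)/\eta$, we obtain

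$$\theta_k\le\bar\theta-\eta/2\qquad\text{whenever }\tau_k\ge L^2\tau_l.$$

Start with $l=1$ and with $\bar\theta$ a multiple of $\eta/2$ in $[2c,3c]$, and repeat. Each round multiplies the scale by at most $2L^2$. After at most $6c/\eta$ rounds we would have $\theta_k\le0$, which is impossible. Hence $\sup_k\tau_k\le C\tau_0$.

*Step 4: return to the algorithm.* Since $\tau_{k+1}\ge\tau_k+\delta a_k$, some $k=k(y)$ between 1 and $M=\lceil C/\delta\rceil$ has $a_k\le\tau_0/16$. By Lemma 2,

$$\delta E\left[|\Pi y_{i+k(y)}|^2\mid y_i=y\right]\le\tfrac12\left(\delta|\Pi y|^2+A^2\right).$$

At intermediate steps the same bound holds with $C$ in place of $1/2$. Let $k_1=1$ and $k_{j+1}=k_j+k(y_{k_j})$. For $k_j\le k<k_{j+1}$, put $X_k=2^{-(k-k_j)/M}\delta|\Pi y_{k_j}|^2$. Because $k_{j+1}$ is known at time $k_j$,

$$EX_{k+1}\le2^{-1/M}EX_k+A^2,\qquad\|\Pi y_k\|^2\le C(EX_k+A^2).$$

So $\|\Pi y_k\|$ is bounded, and by (5) so is $D_k$. ∎

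## VI. Examples

Table I lists the limit for several cones. If the supremum in (6) has a largest maximizer $u_*>0$, then $R$ jumps from 0 to $2u_*^2/(1-u_*^2)$ at $\delta=2/N$. The last column gives this onset rate. For LMS there is no jump.

**Table I.** Step size limits, to leading order in $n$

| Cone | $\Delta$ | $N$ | $2/N$ | Onset rate |
|---|---|---|---|---|
| $\mathbb R^n$ | $n$ | $n$ | $2/n$ | $0$ |
| Orthant | $n/2$ | $n/4$ | $8/n$ | $2/3$ |
| PSD | $n/2$ | $0.2247\,n$ | $8.90/n$ | $0.84$ |
| Lorentz | $n/2$ | $(3-2\sqrt2)\,n$ | $11.66/n$ | $\sqrt2$ |
| Circular, half-angle $\alpha$ | $n\sin^2\alpha$ | $n\tan^2(\alpha/2)$ | $2\cot^2(\alpha/2)/n$ | $2\cos\alpha$ |

*Sign constraints.* For $K=\mathbb R^q\times\mathbb R_+^{n-q}$ we have $P(u)=u^q((1+u)/2)^{n-q}$. Hence $(1-u^2)d(u)=q+(n-q)u-nu^2$ and $N=(n+q)^2/(4n)$. The case $q=n$ is the original OLBI. Its MSD diverges above $(1+\eta)\,2/n$ for every finite threshold $\gamma$, however sparse $w_*$ is. The wider range in [2, Theorem 2] therefore depends on the frozen-support approximation made there.

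*Circular cones.* Let $K=\{|\bar z|\le z_0\tan\alpha\}$. We apply Laplace's method to $P(u_\theta)=Ee^{-|\Pi g|^2/\theta}$ in the variables $(g_0,|\bar g|)/\sqrt n$. Let $s$ and $t$ be the coordinates along the boundary ray and its outward normal. For $s,t\ge0$, the exponent to be minimized is

$$\tfrac12(s^2/u^2+t^2-1)-\log(s\sin\alpha+t\cos\alpha).$$

Its minimum lies inside this quadrant and is global by convexity. This gives

$$n^{-1}\log P(u)\to\tfrac12\log(\cos^2\alpha+u^2\sin^2\alpha).$$

Since $\log P$ is convex in $\log u$, the derivatives converge too. The maximum in (6) is then at $u^2=\cos\alpha/(1+\cos\alpha)$, and $N/\Delta\to(1+\cos\alpha)^{-2}$. Both bounds on $N$ in Lemma 1 are therefore sharp. The Lorentz cone is the case $\alpha=\pi/4$.

*PSD matrices.* Here $n=p(p+1)/2$. Under $\nu_\theta$, the eigenvalues form a log-gas in the convex field $W(\lambda)=\frac12(\lambda^-)^2+\frac1{2u^2}(\lambda^+)^2$. After scaling by $\sqrt p$, their empirical law converges to the equilibrium measure [17, Theorem 2.6.1]. Second moments converge too, since integration by parts bounds the fourth moments.

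For a convex field, the equilibrium measure of any mass is supported on an interval whose arcsine law gives $W'$ mean zero [18]. The measure is also the integral of these arcsine laws over smaller masses [19]. Since $W$ is homogeneous, the intervals are dilates of each other. The limit is thus a mixture of dilates of the law of $\cos\varphi-\cos\alpha$, with $\varphi$ uniform on $[0,\pi]$ and one fixed $\alpha\in(0,\pi/2)$. Put

$$S_j(\alpha)=\int_0^\alpha(\cos\varphi-\cos\alpha)^j\,d\varphi.$$

The mean-zero condition and (9) give

$$u^2=\frac{S_1(\alpha)}{S_1(\pi-\alpha)},\qquad\frac{d(u)}n\to\frac{S_2(\alpha)}{S_2(\alpha)+u^2S_2(\pi-\alpha)}. \tag{27}$$

Numerical maximization of (6) with these elementary functions gives $\alpha\approx1.19$ and the entries in Table I. In this example and the previous one, monotonicity of $d$ justifies exchanging the limit and the supremum.

## VII. Conclusion

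For OLBI on a convex cone, the tap count in the LMS step size limit is replaced by the effective length (6). The orthant, the PSD cone and the Lorentz cone have the same statistical dimension but three different limits, and in each case divergence sets in at a positive rate.

Our results require independent white Gaussian inputs and bounded $\delta n$. Without a leak, and for cones outside Theorem 3, we have shown only that the growth rate below the limit is at most $\eta$. Whether the MSD is always bounded there remains open. Colored inputs will need a further idea, because the noise level and the potential are then different quadratic forms of $\Pi y$.
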